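\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\abs}{\mathfrak{a}}
\newcommand{\ZG}{\mathit{ZG}}
\newcommand{\Ex}{\mathsf{Extra}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pace}{\operatorname{pace}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\tol}{\operatorname{tol}}
\newcommand{\rem}{\operatorname{rem}}
\newcommand{\tp}{\operatorname{top}}

\title{Maximum-bound abstractions make\\ the distance to Zenoness approximable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pace of a timed automaton is the infimum, over its infinite runs, of the long-run average time per transition. It is zero exactly when there is a Zeno run. Herbreteau and Srivathsan showed that Zeno runs can be detected in polynomial time from the zone graph under a maximum-bound extrapolation. We ask whether this graph also reveals the value of the pace. Given a diagonal-free automaton and such a graph, of total size $s$, we compute the pace within a factor $1+\eps$ in time $(s/\eps)^{O(1/\eps)}$. The number of clocks is arbitrary and constants are written in binary. The same bound holds for the minimum time needed to reach a state. Both quantities are NP-hard to compute exactly, even from the unabstracted zone graph, and the exponent $O(1/\eps)$ is optimal under the Exponential Time Hypothesis.
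\end{abstract}

\section*{Introduction}

A Zeno run of a timed automaton~\cite{AD} performs infinitely many actions in bounded time, so no device can execute it. The absence of such runs is only a weak guarantee: a run that sustains a million actions per time unit may be just as far out of reach. The quantity that matters is the least average time per action that the automaton can sustain forever. We call it the \emph{pace}. Its inverse is the maximal throughput, and it vanishes precisely when there is a Zeno run.

Herbreteau and Srivathsan~\cite{HS} studied Zeno runs under the assumption that the abstract zone graph, on which verification tools rely, is part of the input. They found that detection is polynomial for the maximum-bound extrapolations and NP-complete for the coarser LU-extrapolations. Thus a maximum-bound zone graph tells efficiently whether the pace is zero. Does it tell how large the pace is?

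There is a reason for doubt. A zone records how the clocks relate to each other, but not how much time has passed, and the least duration of a path is not a sum of contributions of its edges. The usual remedy is to add a clock that measures time. However, a single additional clock can make the zone graph exponentially larger~\cite{HSW}.

In this paper we show that, for diagonal-free automata, the graph gives the pace to any fixed relative precision in polynomial time. For an input of size $s$, our algorithm achieves a factor $1+\eps$ in time $(s/\eps)^{O(1/\eps)}$. Neither the number of clocks nor the size of the constants appears in the exponent. We obtain the same result for minimum-time reachability. We also prove a matching lower bound: under the Exponential Time Hypothesis (ETH), time $f(\eps)\,s^{o(1/\eps)}$ is impossible for both problems, even for automata whose exact zone graph is a copy of their reachable part. For the LU-extrapolations, the reduction of~\cite{HS} excludes every constant factor unless P${}={}$NP.

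The algorithm rests on one observation. While a clock is neither reset nor forced above its maximal constant, its lower bound in the zone accounts for all the delays that are being forced. Hence the reset dates of slightly younger clocks may be confused with its own, and the resulting error is paid once for its whole remaining life. We show that, with errors of this kind summing to an $\eps$-fraction of the duration, all the reset dates needed at any moment can be described in $O(\eps^{-1}\log(s/\eps))$ bits. A search through these descriptions then finds a nearly optimal path.

\subsection*{Related work}

Minimum-time reachability was solved on the region graph by Courcoubetis and Yannakakis~\cite{CY}. The pace is a special case of the optimal ratios of Bouyer, Brinksma and Larsen~\cite{BBL}, and a one-player case of the average-time games of Jurdzi\'nski and Trivedi~\cite{JT}. These methods are exact, and exponential in the number of clocks. Zone-based algorithms add a clock~\cite{BFH,ARF} or attach prices to zones~\cite{LBB,JNT}. They explore graphs other than the zone graph, and we know of no earlier approximation scheme for either quantity that is polynomial in the size of the zone graph. When the automaton is the only input, no polynomial algorithm approximates the pace within any factor unless P${}={}$PSPACE, because the existence of a Zeno run is then PSPACE-complete~\cite{HS}.

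We take the input model from~\cite{HS}; a related one is used for liveness in~\cite{HSTW}. That reachable zones order the clocks was observed in~\cite{HSW}, and the role of abstractions that preserve this order was brought out in~\cite{HS}. Rounding an optimal solution along a dyadic decomposition and recovering it by dynamic programming is a familiar plan in geometric approximation~\cite{Aro}. Our Lemma~\ref{lem:budget} resembles the moat-growing arguments of~\cite{GW}.

\subsection*{Organization of the paper}

Section~\ref{sec:problems} defines the problems and states the main theorem. The lower bounds are in Section~\ref{sec:hard}. Section~\ref{sec:chains} expresses durations in terms of numbers visible in the zone graph. Section~\ref{sec:cert} introduces certificates for upper bounds on durations, and Section~\ref{sec:short} constructs short ones. Section~\ref{sec:algo} derives the approximation schemes.

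\section{Quantitative Zeno-related problems}\label{sec:problems}

\subsection{Timed automata and zone graphs}

We use the model of~\cite{HS}. A timed automaton $\A$ has finitely many states, an initial state, a set $X$ of $n$ clocks, and transitions $(q,g,R,q')$. The guard $g$ is a conjunction of constraints $x\mathbin{\#}c$ with $\#\in\{<,\le,=,\ge,>\}$ and $c\in\mathbb N$, and $R\subseteq X$ is the set of clocks to reset. There are no diagonal guards and no invariants. Let $M(x)$ be the largest constant compared with $x$, or $-\infty$ if there is none, and let $\bar M=\max(1,\max_x M(x))$.

A \emph{run} is a sequence of consecutive transitions from the initial state, together with dates $0=\tau_0\le\tau_1\le\cdots$. The dates must solve a system of difference constraints: a constraint $x\mathbin{\#}c$ on the $j$th transition reads $\tau_j-\tau_b\mathbin{\#}c$, where $b<j$ is the last reset of $x$, or $0$ if there is none. A \emph{relaxed solution} solves this system with all inequalities made weak. A proper convex combination of a solution and a relaxed solution is a solution. An infinite run is \emph{Zeno} if its dates are bounded.

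A \emph{zone} is a set of clock valuations defined by integer bounds on clocks and on their differences. An abstraction $\abs$ maps each zone $Z$ to a zone containing $Z$. The \emph{abstract zone graph} $\ZG^\abs(\A)$ has nodes $(q,Z)$. In the initial node, $Z$ is the abstraction of the zone where all clocks are equal. A transition $(q,g,R,q')$ with $Z\wedge g\neq\emptyset$ gives an edge from $(q,Z)$ to $(q',\abs(Z'))$, where $Z'$ is obtained from $Z\wedge g$ by resetting $R$ and letting time pass. Only reachable nodes are kept, and $N$ denotes their number. A run is an \emph{instance} of a path from the initial node if the two use the same transitions.

\subsection{Faithful abstractions}

Two valuations are \emph{$M$-equivalent} if, on every clock $x$, they are equal or both exceed $M(x)$. A clock $x$ is \emph{active} in $Z$ if some $v\in Z$ has $v(x)\le M(x)$. For clocks active in $Z$, we write $y\succeq x$ if $Z$ implies $y\ge x$.

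\begin{definition}[Faithful abstractions]
An abstraction $\abs$ is \emph{faithful} if, for every zone $Z$, each valuation of $\abs(Z)$ is $M$-equivalent to one of $Z$, and $y\succeq x$ in $Z$ implies $y\succeq x$ in $\abs(Z)$.
\end{definition}

The identity is faithful. So are the maximum-bound extrapolations $\Ex_M$ and $\Ex_M^+$ of~\cite{BBLP}, which act on the tightest bounds of a zone as follows. The operator $\Ex_M$ drops an upper bound on $x-y$ that exceeds $M(x)$, and replaces one below $-M(y)$ by $x-y<-M(y)$. Here $x$ or $y$ may be the constant $0$, with $M(0)=0$. The operator $\Ex_M^+$ also drops the diagonal bounds on every clock $x$ whose lower bound exceeds $M(x)$. The first condition of faithfulness is proved in~\cite{BBLP}. The second holds because neither operator removes an inequality $x-y\le0$ between active clocks.

Except in Section~\ref{sec:lu}, $\abs$ is faithful and $\ZG^\abs(\A)$ is finite.

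\begin{lemma}\label{lem:faithful}
\begin{enumerate}
\item Consider a path from the initial node to $(q,Z)$. Let $Z^\circ$ be the set of valuations that its instances reach after a final delay. Then $Z^\circ\subseteq Z$, and every valuation of $Z$ is $M$-equivalent to one of $Z^\circ$.
\item Every run is an instance of a path. Every finite or infinite path from the initial node has an instance.
\item An inactive clock stays inactive until it is reset. In every node, $\succeq$ is a total preorder on the active clocks. A relation $y\succeq x$ persists as long as both clocks stay active and neither is reset.
\end{enumerate}
\end{lemma}

\begin{proof}
Guards, resets and delays respect $M$-equivalence, so (1) follows by induction. This gives (2), except for instances of infinite paths. These exist by K\"onig's lemma in the region graph~\cite{AD,Tri}. The first and last claims of (3) follow directly from faithfulness. Totality follows by induction, since all clocks are equal initially and a clock just reset is at most every other clock.
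\end{proof}

\subsection{The pace and the optimal time}

\begin{definition}
The \emph{pace} of an infinite run is $\liminf_j\tau_j/j$, and $\pace(\A)$ is the infimum over all infinite runs. For a state $q$, the \emph{optimal time} $\opt(\A,q)$ is the infimum of the dates at which a run reaches $q$. An empty infimum is $\infty$.
\end{definition}

Following~\cite{HS}, a transition \emph{lifts} $x$ if its guard implies $x\ge1$. The first claim below is from~\cite[Section~4.2]{HS}.

\begin{proposition}\label{prop:zero}
If $\ZG^\abs(\A)$ has a closed walk on which no clock is both reset and lifted, then iterating it gives a Zeno run. Moreover, $\pace(\A)=0$ iff $\A$ has a Zeno run.
\end{proposition}

\begin{proof}
Take an instance of a path that iterates the walk. After the first iteration, shorten the $j$th delay to $2^{-j}$ whenever it is longer. Upper bounds and guards $x>0$ remain satisfied. So do the lifting guards, because their clocks are never reset again.

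A Zeno run has pace $0$. Suppose there is none. Any $N(n+1)$ consecutive edges contain $n+1$ consecutive closed walks, each of which resets and lifts some clock. Some clock is therefore reset in one of them and lifted in a later one. This takes a time unit, so $\pace(\A)\ge1/(N(n+1))$.
\end{proof}

We consider the following problems.

\medskip
\begin{tabular}{ll}
\textsc{Input} & $\A$ and $\ZG^\abs(\A)$, of total size $s$ (constants in binary)\\
\textsc{Pace} & Compute $\pace(\A)$.\\
\textsc{Optimal time} & Compute $\opt(\A,q)$ for a given state $q$.
\end{tabular}
\medskip

To \emph{approximate} a quantity $V$ within a factor $\rho$ is to output a value in $[V,\rho V]$.

\begin{theorem}\label{thm:main}
Let $\abs$ be faithful, for instance $\Ex_M$ or $\Ex_M^+$, and let $0<\eps\le1$. Given $\A$ and $\ZG^\abs(\A)$, the pace and the optimal time can be approximated within a factor $1+\eps$ in deterministic time $(s/\eps)^{O(1/\eps)}$.
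\end{theorem}

The proof occupies Sections~\ref{sec:chains} to~\ref{sec:algo}. We first show that little more can be expected.

\section{Lower bounds}\label{sec:hard}

\subsection{Reducing Clique with the exact zone graph}

Let $H$ be a loopless graph on $\{1,\dots,\nu\}$ with at least one edge, and let $2\le k\le\nu$. The automaton $\A_{H,k}$ has a clock $z$ and clocks $x^r_u$ for $1\le r\le2k$ and $0\le u\le\nu$. We also list the latter as $y_1,\dots,y_L$, in the lexicographic order of $(r,u)$. Put $c_r=4k-r$. For $1\le i\le k$ and a vertex $u$, define the guards
\begin{align*}
\varphi_i(u)&:\quad x^{2i-1}_{u}\le c_{2i-1}\ \wedge\ x^{2i}_{\nu+1-u}\le c_{2i},\\
\psi_i(u)&:\quad x^{2i-1}_{u-1}\ge c_{2i-1}+1\ \wedge\ x^{2i}_{\nu-u}\ge c_{2i}+1.
\end{align*}
The automaton repeats a \emph{round} made of three stages.
\begin{enumerate}
\item Successive transitions reset $y_1,\dots,y_L$, and the last of them has guard $y_1\le2k$. Then a transition with guard $z\ge4k$ resets $z$.
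\item For each pair $i<j$ in turn, the automaton chooses adjacent vertices $u,u'$. A transition with guard $\varphi_i(u)\wedge\varphi_j(u')$ leads to a state of its own, and an unguarded transition then resets $z$. All choices rejoin after this reset.
\item For $i=1,\dots,k$ in turn, there are $\nu$ parallel transitions. The $v$th has guard $\psi_i(v)$, and resets $z$ and all $x^r_u$ with $r\le2i$. For $i=k$ they return to the initial state.
\end{enumerate}
All rounds have the same number $\ell$ of transitions. We add an unreachable transition that tests every clock for equality with $4k$, so that $M$ is constantly $4k$.

\begin{lemma}\label{lem:clique}
If $H$ has a $k$-clique, a round can be done in time $4k$. Otherwise every round takes time at least $4k+1$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_k$ be a clique. Consider the valuation in which $x^r_u$ equals $c_r+1$ if $r=2i-1$ and $u<v_i$, or if $r=2i$ and $u\le\nu-v_i$, and equals $c_r$ otherwise. Its values on $y_1,\dots,y_L$ decrease weakly from $4k$ to $2k$, so Stage~1 can produce it at time $4k$. It satisfies all $\varphi_i(v_i)$ and $\psi_i(v_i)$. The round can then finish without delay.

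Conversely, take a round shorter than $4k+1$. Stage~1 lasts at least $4k$, so the other two last less than $1$ together. Suppose they test $\varphi_i(u)$ and later $\psi_i(v)$. If $u<v$, then $x^{2i-1}_{v-1}\le x^{2i-1}_u\le c_{2i-1}$ at the first test, and a time unit must pass before the second. If $u>v$, the same argument applies to $x^{2i}_{\nu-v}\le x^{2i}_{\nu+1-u}$. Hence $u=v$, and the vertices chosen in Stage~3 are pairwise adjacent.
\end{proof}

\begin{lemma}\label{lem:iso}
The exact zone graph of $\A_{H,k}$ has one node for each reachable state. It is also the abstract zone graph for $\Ex_M$ and $\Ex_M^+$.
\end{lemma}

\begin{proof}
Stage~1 is a single path. Its zones are defined by order constraints and, from the reset of $y_L$ on, by $y_1-y_L\le2k$. It ends in
\[ Z^*:\quad y_1\ge\dots\ge y_L\ge z\ge0,\qquad y_1-y_L\le2k. \]
In Stage~2, a test adds $x^r_u-z\le c_r$ for the four clocks tested. Every valuation of $Z^*$ with $y_L=0$ passes the test, since $c_r\ge2k$. So the following delay and reset of $z$ restore $Z^*$.

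After step $i<k$ of Stage~3, the zone says that the clocks just reset are equal to $z$, and that the others are ordered as before, differ by at most $2k$, and satisfy $y_L-z\ge2k$. Indeed, $\psi_1(v)$ forces $y_1\ge4k$ and hence $y_L\ge2k$. Conversely, when $y_L\ge2k$, giving the value $y_L+2k$ to all $x^{2i-1}_u$ and $x^{2i}_u$ satisfies $\psi_i(v)$ for every $v$. Step $k$ resets all clocks and restores the initial zone.

All these zones are defined by constants of absolute value at most $4k$, and all clocks are active in them. The extrapolations leave them unchanged.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\abs$ be the identity, $\Ex_M$ or $\Ex_M^+$. Computing the pace or the optimal time from $\A$ and $\ZG^\abs(\A)$ is NP-hard, even with unary constants. Unless ETH fails, neither can be approximated within $1+\eps$ in time $f(\eps)\,s^{o(1/\eps)}$ for any computable $f$.
\end{theorem}

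\begin{proof}
By Lemma~\ref{lem:iso}, the automaton and its graph can be built in polynomial time. By Lemma~\ref{lem:clique}, the pace is at most $4k/\ell$ if $H$ has a $k$-clique, and at least $(4k+1)/\ell$ otherwise. For the optimal time, redirect the last transitions of the round to a new target state. In both cases, precision $\eps=1/(5k)$ decides whether there is a $k$-clique. This problem is NP-hard, and under ETH it has no algorithm with running time $f(k)\,\nu^{o(k)}$~\cite{CHKX}.
\end{proof}

\subsection{The LU-extrapolations}\label{sec:lu}

\begin{proposition}\label{prop:lu}
Let $\abs$ be $\Ex_{LU}$ or $\Ex_{LU}^+$~\cite{BBLP}, and assume $\mathrm P\ne\mathrm{NP}$. No polynomial algorithm approximates the pace within any factor, or the optimal time within $s^{1-\eta}$ for a fixed $\eta>0$.
\end{proposition}

\begin{proof}
Detecting Zeno runs is NP-hard for these abstractions~\cite[Section~4.1]{HS}, which gives the first claim by Proposition~\ref{prop:zero}. We reuse that reduction for the second. Its automaton has a clock for each literal of a 3CNF formula. One turn of its loop resets the clocks of the true literals of an assignment. Then, for each clause, it chooses a literal and checks that the clock of the opposite literal is at least $1$. As there are no upper-bound guards, every abstract zone is the set of all valuations.

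Unroll the loop $r$ times. If the formula is satisfiable, the end is reached at time $1$ by waiting once at the start. Otherwise each turn checks a clock that it has just reset, and the end takes time at least $r$. A large enough polynomial $r$ gives $r>s^{1-\eta}$.
\end{proof}

\section{Reading durations on the zone graph}\label{sec:chains}

We add to the graph an \emph{entry edge}, which leads to the initial node, is taken at date $0$, and resets all clocks. A \emph{segment} is a sequence $\sigma=e_0\cdots e_m$ of consecutive edges. It is \emph{initial} if $e_0$ is the entry edge. We call the target of $e_t$ \emph{node $t$}. An instance of $\sigma$ is an instance of an initial segment that ends with $\sigma$, and $\tau_t$ then denotes the date of $e_t$.

Let $e_t$ have source zone $Z$, guard $g$ and reset set $R$. For $x$ active in its source, put
\[ \lo_t(x)=\min\bigl(M(x),\ \inf\{v(x):v\in Z\wedge g\}\bigr). \]
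For $x$ active in its target, let $\hi_t(x)$ be the supremum of $x$ over the valuations obtained from $Z\wedge g$ by resetting $R$, if this is at most $M(x)$, and $\infty$ otherwise. For the entry edge it is $0$. These numbers depend only on the edge. They are integers when finite, and are computable in polynomial time.

\begin{definition}[Lifetimes, links and chains]
A \emph{lifetime} in $\sigma$ is a clock $x$ together with a maximal nonempty interval $[b,d)\subseteq[0,m)$ of nodes in which $x$ is active and such that $e_{b+1},\dots,e_{d-1}$ do not reset $x$. It is \emph{alive} at these nodes and \emph{ends} at $d$. We denote it by $x$ too.

A \emph{link} is a triple $(i,j,x)$ with $b\le i<j\le d$ and $\hi_i(x)<\infty$. It starts at $i$, ends at $j$, and has weight $\lo_j(x)-\hi_i(x)$. A \emph{chain} is a possibly empty sequence of links, each starting no earlier than the previous one ends. We write $W(\sigma)$ for the largest total weight of a chain.
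\end{definition}

For example, if $x$ is at most $5$ after $e_i$ and at least $7$ on $e_j$, with no reset in between, then a link records that two time units must pass. The integer $W(\sigma)$ lies in $[0,m\bar M]$ and is computable in polynomial time by dynamic programming.

In an instance, let $\tau(x)$ be the date of the last reset of the clock $x$ up to and including $e_b$. If $b>0$, then $\tau(x)=\tau_b$. For $b\le i<j\le d$ we have
\begin{equation}\label{eq:bounds}
\tau_i-\tau(x)\le\hi_i(x),\qquad \lo_j(x)\le\tau_j-\tau(x).
\end{equation}
In particular, a link from $i$ to $j$ has weight at most $\tau_j-\tau_i$.

\begin{lemma}\label{lem:chain}
If $\sigma$ is initial, $W(\sigma)$ is the infimum of $\tau_m$ over its instances.
\end{lemma}

\begin{proof}
Let $D_j$ and $W_j$ be the infimum and the weight for $e_0\cdots e_j$. By \eqref{eq:bounds}, $W_m\le D_m$. We prove the converse by induction, starting from $D_0=0$.

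Represent each relaxed constraint $\tau_j\ge\tau_i+c$ by an arc $i\to j$ of weight $c$. The system is solvable, so $D_m$ is the largest weight of a simple path from $0$ to $m$. Take such a path. If its last arc stands for $\tau_m\ge\tau_{m-1}$, then $D_m\le D_{m-1}\le W_m$.

Otherwise the last arc $b\to m$ comes from a lower bound $c\le M(x)$ on a clock $x$ last reset at $b$. Let $i\ge b$ be the largest vertex of the path other than $m$. The parts from $0$ to $i$ and from $i$ to $b$ use only constraints of $e_0\cdots e_i$. If the second part has weight $w$, then $D_m\le W_i+w+c$, and $x\le-w$ after $e_i$ in every instance of $e_0\cdots e_i$. We are done if $w+c\le0$.

If $w+c>0$, then $-w<M(x)$. By Lemma~\ref{lem:faithful}, $x$ is active at node $i$ and $\hi_i(x)\le-w$. Let this lifetime end at $d$. If $d=m$, the guard gives $\lo_d(x)\ge c$. If $d<m$, then $x$ becomes inactive without being reset, so $\lo_d(x)=M(x)\ge c$. Appending the link $(i,d,x)$ to a best chain of $e_0\cdots e_i$ gives $W_m\ge W_i+w+c$.
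\end{proof}

The next lemma is the observation mentioned in the introduction.

\begin{lemma}\label{lem:older}
Let $x$ and $y$ be alive at node $i$, with $y\succeq x$. Suppose a chain begins with a link of $x$ starting at $i$, and ends at some $j$ at which $y$ is still alive. Then its weight is at most $\lo_j(y)-\hi_i(x)$.
\end{lemma}

\begin{proof}
Let the chain have weight $w$ and first link $(i,j_1,x)$. In every instance of $e_0\cdots e_j$ we have $\tau(y)\le\tau(x)$, so \eqref{eq:bounds} gives
\[ w+\hi_i(x)\le\bigl(\tau_{j_1}-\tau(x)\bigr)+(\tau_j-\tau_{j_1})\le\tau_j-\tau(y). \]
The clock $y$ is active at node $j$ and is not reset by $e_j$. By Lemma~\ref{lem:faithful}(1), the infimum of the right-hand side over all instances is therefore $\lo_j(y)$.
\end{proof}

\section{Certificates for durations}\label{sec:cert}

To find a segment of small weight, we look for upper bounds on $W(\sigma)$ that can be checked one edge at a time. Fix a time unit $\delta>0$.

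An \emph{annotation} of a node consists of two natural numbers $F$ and $G$, a map $\alpha$ from the active clocks to $\mathbb N$, and a set of \emph{promises}. A promise is a pair $(B,\theta)$, where $B$ is a nonempty set of active clocks and $\theta\in\mathbb N$. Informally, $F$ is the current date and $\alpha(x)$ underestimates the date of the last reset of $x$. The number $G$ is an error budget that grows along the segment. A promise says that some clock of $B$ lives until the budget reaches $\theta$.

A clock \emph{persists} at $t$ if the same lifetime is alive at nodes $t$ and $t+1$. No clock persists at $m-1$.

\begin{definition}[Certificates]
A \emph{$\delta$-certificate} for $e_0\cdots e_m$ consists of annotations $(F_t,G_t,\alpha_t,\mathcal P_t)$ of the nodes $t<m$ and of natural numbers $F_m,G_m$. With $\mathcal P_m=\emptyset$, we require for all $t<m$:
\begin{description}
\item[(C1)] $F_t\le F_{t+1}$, $G_t\le G_{t+1}$, and $\alpha_t(x)\le\alpha_{t+1}(x)$ if $x$ persists.
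\item[(C2)] $\alpha_t(x)+\lfloor\lo_{t+1}(x)/\delta\rfloor\le F_{t+1}$ for every $x$ active at node $t$.
\item[(C3)] Let $x$ be active at node $t$ with $\hi_t(x)<\infty$, and put $\beta=F_t-\lceil\hi_t(x)/\delta\rceil$. Either $\beta\le\alpha_t(x)$, or there is $(B,\theta)\in\mathcal P_t$ such that all $y\in B\cup\{x\}$ satisfy $y\succeq x$ and $\beta-\alpha_t(y)\le10(\theta-G_t)$.
\item[(C4)] If $(B,\theta)\in\mathcal P_t$ and $\theta>G_{t+1}$, there is $(B',\theta')\in\mathcal P_{t+1}$ such that $\theta'\ge\theta$ and $B'$ consists of persisting clocks of $B$.
\end{description}
\end{definition}

\begin{proposition}\label{prop:sound}
If $\sigma$ has a $\delta$-certificate, then $W(\sigma)\le\delta(F_m+20G_m+2m)$.
\end{proposition}

\begin{proof}
Give a link the rounded weight $\lfloor\lo_j(x)/\delta\rfloor-\lceil\hi_i(x)/\delta\rceil$. A chain has at most $m$ links, so it suffices to bound its rounded weight by $F_m+20G_m$. We cut the chain into groups from left to right. Let $(i,j,x)$ be the first link not yet in a group, and apply (C3) to $x$ at node $i$. By (C1) and (C2), this link has rounded weight at most $F_j-F_i+\beta-\alpha_i(x)$.

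If $\beta\le\alpha_i(x)$, the link forms a group by itself, and we put $d=i$. Otherwise take the promise $(B,\theta)$. Repeated use of (C4) gives $y\in B$ whose lifetime ends at some $d$ with $G_d\ge\theta$. If $j\ge d$, the link again forms a group by itself. If $j<d$, the group consists of all remaining links that end before $d$. Let it end at $j'$. By Lemma~\ref{lem:older} and integrality, its rounded weight is at most
\[ \lfloor\lo_{j'}(y)/\delta\rfloor-\lceil\hi_i(x)/\delta\rceil\le F_{j'}-F_i+\beta-\alpha_i(y). \]

In all three cases, a group from $i$ to $j'$ has rounded weight at most $F_{j'}-F_i+10(G_d-G_i)$. The differences of $F$ sum to at most $F_m$. The first link of the next group ends at $d$ or later, so the group after that starts at $d$ or later. Thus the intervals $[i,d)$ of the odd-numbered groups are disjoint, and so are those of the even-numbered groups. The differences of $G$ sum to at most $2G_m$.
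\end{proof}

Recording all the reset dates of an instance would give a certificate, but with exponentially many possible annotations. The next proposition says that far fewer suffice. The \emph{origin} $\tau_*$ of an instance is the least of $\tau_0$ and the dates $\tau(x)$ of the lifetimes. Its \emph{span} is $\tau_m-\tau_*$. For integers $m\ge1$ and $k\ge7$, put
\[ T=km,\qquad h=2+\lceil\log_2(N(n+1)T)\rceil. \]

\begin{proposition}\label{prop:short}
There is a polynomial-time decoder which, given $\A$, its graph, $k$, $m$, a node and a bit string, returns an annotation of the node or fails, and which has the following property. Suppose $e_0\cdots e_m$ has an instance of span $S'\le S$, where $S>0$, and let $\delta=S/T$. Then it has a $\delta$-certificate with $\delta F_m\le S'$ and $G_m\le7m$, in which every annotation is decoded from a string of $O(kh)$ bits.
\end{proposition}

\section{Finding short certificates}\label{sec:short}

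This section proves Proposition~\ref{prop:short}. We fix the instance. We first choose the budget, so that long-lived clocks can stand in for the others. We then name the clocks by their ranks in a few nodes of the graph, and finally round ranks and dates along binary trees. All intervals are intervals of integers.

\subsection{Choosing the budget}

Put $F_t=\lfloor(\tau_t-\tau_*)/\delta\rfloor$, so that $\delta F_m\le S'$. The \emph{position} of a lifetime is $\pos(x)=\lfloor(\tau(x)-\tau_*)/\delta\rfloor\in[0,T]$. By \eqref{eq:bounds}, if $x$ is alive at $t$, then
\begin{equation}\label{eq:pos}
F_t-\lceil\hi_t(x)/\delta\rceil\le\pos(x)\le F_{t+1}-\lfloor\lo_{t+1}(x)/\delta\rfloor.
\end{equation}
A lifetime alive at $t$ has position at most $F_t$. A lifetime with position less than $F_t$ has begun by node $t$.

The \emph{list} of a node is the sequence of its active clocks in decreasing order for $\succeq$, with ties broken by name. The valuations of the instance belong to the zones. Hence, among lifetimes alive at $t$,
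\begin{equation}\label{eq:order}
\pos(y)<\pos(x)\quad\text{implies}\quad y\succeq x\ \text{ and }\ x\not\succeq y.
\end{equation}
So positions increase weakly along the list, and the lifetimes with positions in a given interval form a factor of the list.

A position $y$ is \emph{occupied} if it is the position of some lifetime. We then fix a lifetime $y^*$ with this position and with the latest end, and call this end $d(y)$. For a strictly increasing $G:[0,m]\to\mathbb N$, a node $t<m$ and $p\in\mathbb Z$, define
\begin{align*}
\rem_t(y)&=G(d(y))-G(t),\\
\tol_t(p)&=\max\bigl(\{0\}\cup\{y+\rem_t(y)-p:\ y\le p,\ y\text{ occupied}\}\bigr).
\end{align*}
The \emph{tolerance} $\tol_t(p)$ decreases weakly with $t$. We say that $p$ is \emph{covered} at $t$ if $\tol_t(p)>0$. A \emph{component} is a maximal interval of covered positions. The position of a lifetime alive at $t$ is covered.

An occupied $y$ is a \emph{record} if $y+G(d(y))>y'+G(d(y'))$ for all occupied $y'<y$. Two facts are immediate.
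\begin{description}
\item[(R1)] If $p$ is covered at $t$, there is a record $y\le p$ with $d(y)>t$ and $y+\rem_t(y)=p+\tol_t(p)$.
\item[(R2)] If $y$ is a record and $p\le y$, then $\tol_t(p)\le\max(0,y+\rem_t(y)-p)$, with equality for $p=y$.
\end{description}

An \emph{item} is a nonempty interval $J$ with a weight $w\in\mathbb N$. At node $t$, it is \emph{calm} if $\min_J\tol_t\ge w$, and \emph{urgent} if $0<\min_J\tol_t<w$.

\begin{lemma}\label{lem:budget}
Let $G^0:[0,m]\to\mathbb N$ be strictly increasing with $G^0(0)=0$, and consider finitely many items of total weight $\Omega$. There is a function $G$ with $G(0)=0$, whose increments are at least those of $G^0$, such that
\[ G(m)\le G^0(m)+m+\Omega/(kh), \]
and at every $t<m$ there are at most $k$ components and at most $kh$ urgent items.
\end{lemma}

\begin{proof}
Only positions with $d(y)>t$ contribute to $\tol_t$, so it depends only on the increments of $G$ from $t$ on. We choose $G(t+1)-G(t)$ for $t=m-1,\dots,0$. We start from the increment of $G^0$, and raise it by one as long as one of the two bounds fails at $t$. The current tolerances never decrease during this process. Each raise increases every positive tolerance by one, and covers the position just after each component.

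Every component begins at an occupied position. So a raise made with more than $k$ components covers at least $k$ new positions of $[1,T]$. There are at most $T/k=m$ such raises. An item of weight $w$ is urgent during at most $w$ raises. So at most $\Omega/(kh)$ raises are made with more than $kh$ urgent items.
\end{proof}

We first apply the lemma with $G^0(t)=t$ and no items. Call the result $G^1$. It satisfies $G^1(m)\le2m$.

\subsection{Phases and slots}

Let $f_1<\dots<f_r$ be the values taken by $F_0,\dots,F_{m-1}$, and put $f_{r+1}=T+1$. Let $t_i$ be the last node $t<m$ with $F_t=f_i$. We cut $[0,T]$ into \emph{phases}, each with a \emph{reference node}.

The interval $[0,f_1)$, if nonempty, is a phase with reference node $0$. The other phases are chosen from left to right. The one that starts at $f_i$ is $[f_i,f_{j+1})$, with reference node $t_j$. Here $j\in[i,r]$ is the largest index such that either $j=i$, or every $G^1$-record $y\in[f_i,f_j]$ has $d(y)>t_j$.

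A lifetime belongs to the phase that contains its position. The \emph{frame} of a phase is the sequence $z_1,\dots,z_\kappa$ of its lifetimes that are alive at the reference node, in the order of the list of that node. A phase is \emph{live} at $t$ if one of its lifetimes is alive at $t$.

\begin{lemma}\label{lem:phases}
Let $t<m$.
\begin{enumerate}
\item If $x$ is alive at $t$ and the reference node of its phase is at most $t$, then $x$ is in the frame.
\item If $y<F_t$ is a $G^1$-record with $d(y)>t$, then $y^*$ is in the frame of its phase.
\item At most $3k$ phases are live at $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every lifetime of a phase has begun by the reference node, which gives (1). In (2), $y^*$ is alive at $t$, so (1) applies unless the phase is $[f_i,f_{j+1})$ with $t<t_j$. In that case $f_i\le y<F_t\le f_j$. Thus $j>i$, and $d(y)>t_j$ by the choice of $j$.

For (3), choose in each live phase the position of an alive lifetime. It suffices to show that no $G^1$-component contains four of them, say $p_1<p_2<p_3<p_4$. The phase of $p_2$ is neither first nor last, so it has the form $[f_i,f_{j+1})$ with $j<r$. By maximality of $j$, some $G^1$-record $y\in[f_i,f_{j+1}]$ has $d(y)\le t_{j+1}$. Now $p_1<y\le f_{j+1}\le p_3<p_4\le F_t$, so $t>t_{j+1}$. By (R2), $y$ is not covered at $t$, and it separates $p_1$ from $p_4$.
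\end{proof}

Let $n'$ be the least power of two above $n$. Each phase has \emph{slots} $0,\dots,n'-1$. For a phase $[u,u')$ with frame $z_1,\dots,z_\kappa$, define
\[ a_0=u,\qquad a_i=\pos(z_i)\ \ (1\le i\le\kappa),\qquad a_i=u'\ \ (\kappa<i\le n'). \]
A frame lifetime is \emph{settled} at $t$ if its position is less than $F_t$.

We give each lifetime $x$ alive at $t$ a slot in its phase. If $x$ is a settled frame lifetime $z_i$, its slot is $i$. Otherwise $\pos(x)=F_t$ or $x$ is outside the frame. In both cases $t$ is at most the reference node, so all settled lifetimes of the frame are alive at $t$. The slot of $x$ is then the largest $i$ such that $z_i$ is settled and $z_i\succeq x$, or $0$ if there is none.

\begin{lemma}\label{lem:slots}
If $x$ has slot $i$ at $t$, then $a_i\le\pos(x)\le a_{i+1}$, and either $i=0$ or $z_i$ is alive at $t$. The slot of a lifetime increases weakly with $t$.
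\end{lemma}

\begin{proof}
All this is clear for settled frame lifetimes, so let $x$ be another one. We have just seen that $z_i$ is alive if $i>0$, and $a_i\le\pos(x)$ follows from \eqref{eq:order}. If $a_{i+1}<\pos(x)$, then $z_{i+1}$ exists, is settled, and satisfies $z_{i+1}\succeq x$, contrary to the choice of $i$.

Suppose $x$ persists and $i>0$. If $x$ becomes a settled $z_j$ at $t+1$, then $\pos(z_i)<F_t=\pos(x)$, so $i<j$. Otherwise $z_i$ is still alive at $t+1$, and $z_i\succeq x$ still holds.
\end{proof}

\subsection{The certificate}

A \emph{dyadic} interval has the form $[j2^\gamma,(j+1)2^\gamma)$. We use two kinds of items.
\begin{itemize}
\item A \emph{block} is a dyadic interval $[i,i')$ of slots of one phase. Its \emph{extent} is $[a,a']=[a_i,a_{i'}]$. As an item, it has interval $[a-1,a']$ and weight $a'-a$.
\item A \emph{cell} is a dyadic subinterval of $[0,T')$, where $T'$ is the least power of two above $T$. Its weight is its cardinality.
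\end{itemize}
Each kind comes in at most $h$ sizes. The blocks of one size have total weight $T+1$, and the cells of one size have total weight at most $2T$. So $\Omega\le4hT$. We apply Lemma~\ref{lem:budget} to $G^1$ and these items, and obtain $G$ with $G(m)\le7m$. Put $G_t=G(t)$.

From now on, tolerances and records refer to $G$. Every record is also a $G^1$-record. Indeed, if $y'<y$ and $y'+G^1(d(y'))\ge y+G^1(d(y))$, then $d(y')>d(y)$, and the inequality also holds for $G$, whose increments are no smaller.

The \emph{leaves} at $t$ are the maximal blocks that are calm or consist of one slot. They partition the slots, and this partition gets finer as $t$ grows. We order leaves by phase and then by slot. Similarly, for $p\in[0,T]$, let $\langle p\rangle_t$ be the least element of the largest cell containing $p$ that is calm or a singleton. It increases weakly with $p$ and with $t$, and
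\begin{equation}\label{eq:round}
p-\tol_t(p)\le\langle p\rangle_t\le p.
\end{equation}

\paragraph{The map $\alpha_t$.}
A \emph{leader} at $t$ is the least element of a component. Let $x$ be alive at $t$. If $\pos(x)$ is a leader, put $\alpha_t(x)=\pos(x)$. Otherwise put $\alpha_t(x)=\langle a\rangle_t$, where $[a,a']$ is the extent of the leaf containing the slot of $x$. In both cases $\langle a\rangle_t\le\alpha_t(x)\le\pos(x)$.

\paragraph{The promises.}
We say that $z_i$ \emph{lies in} the leaf containing slot $i$. A leaf is \emph{complete} at $t$ if all frame lifetimes lying in it are settled. It \emph{carries} a record $y$ if $d(y)>t$ and $y^*$ lies in it.

Each complete leaf that carries a record makes one promise $(B,\theta)$. The set $B$ consists of the frame lifetimes that lie in the leaf and are alive at $t$. Choose a carried record $y$ with the largest $d(y)$; note that $y^*\in B$. Let $2^\gamma$ be the largest power of two not exceeding $\max(1,\rem_t(y)/2)$. Let $\theta$ be $G(d(y))$ rounded down to a multiple of $2^\gamma$. Then
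\begin{equation}\label{eq:theta}
\rem_t(y)/2\le\theta-G_t\le\rem_t(y)<4\cdot2^\gamma.
\end{equation}

\begin{lemma}\label{lem:valid}
These data form a $\delta$-certificate.
\end{lemma}

\begin{proof}
(C1) Let $x$ persist. Its slot does not decrease and the leaves get finer, so $\langle a\rangle_t$ does not decrease. If $\pos(x)$ is a leader at $t$, it is one at $t+1$, since $\pos(x)-1$ stays uncovered. Hence $\alpha_t(x)\le\alpha_{t+1}(x)$.

(C2) This follows from \eqref{eq:pos} and $\alpha_t(x)\le\pos(x)$.

(C4) Let a leaf $\Lambda$ make the promise $(B,\theta)$ with record $y$, and let $\theta>G_{t+1}$. Then $d(y)>t+1$. The leaf in which $y^*$ lies at $t+1$ is contained in $\Lambda$. It is therefore complete, and $d(y)$ is the largest end among the records that it carries. Its promise rounds the same number to the same or a finer grid, and its set consists of persisting members of $B$.

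(C3) Let $x$ be alive at $t$, and let $p=\pos(x)$. By \eqref{eq:pos}, $\beta\le p$. If $p$ is a leader, then $\beta\le\alpha_t(x)$. Otherwise $p-1$ is covered, so $p\ge1$. There is then a unique leaf $\Lambda$ whose extent $[a,a']$ satisfies $a<p\le a'$. By Lemma~\ref{lem:slots}, the slot of $x$ is in $\Lambda$ or in a later leaf. We choose a record $y$ with $d(y)>t$ by (R1), in one of two ways.
\begin{itemize}
\item If $\Lambda$ is calm, then $\tol_t(a-1)\ge a'-a\ge1$. Take $y\le a-1$ with $y+\rem_t(y)\ge a'-1$.
\item Otherwise $\Lambda$ is a single slot. Take $y\le p-1$ with $y+\rem_t(y)\ge p$.
\end{itemize}
Write $\rho=\rem_t(y)\ge1$. In both cases $p-y\le2\rho$ and $y<p\le F_t$. By Lemma~\ref{lem:phases}(2), $y^*$ is a frame lifetime. Let it lie in the leaf $\hat\Lambda$, of extent $[\hat a,\hat a']$.

In the first case $\hat\Lambda$ precedes $\Lambda$, because $y<a$. In the second it precedes or equals $\Lambda$, because $y<a'$. Either way, every frame lifetime lying in $\hat\Lambda$ has position at most $a<p$. So $\hat\Lambda$ is complete and carries $y$. Its promise $(B,\theta)$ has $\theta-G_t\ge\rho/2$, and all members of $B$ are $\succeq x$ by \eqref{eq:order}.

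If $\hat\Lambda$ is a single slot, then $\hat a=y$. Otherwise it is calm, and $y-\hat a\le\hat a'-\hat a\le\tol_t(y)=\rho$. By (R2) we get $\tol_t(\hat a)\le2\rho$ in both cases. Then \eqref{eq:round} gives
\[ \langle\hat a\rangle_t\ge y-3\rho\ge p-5\rho\ge\beta-10(\theta-G_t). \]
Finally, $\alpha_t$ is at least $\langle\hat a\rangle_t$ on $B\cup\{x\}$.
\end{proof}

\subsection{Describing an annotation}

Call an item \emph{busy} at $t$ if it is not calm and its interval contains a covered position.

\begin{lemma}\label{lem:busy}
At most $9kh$ items are busy at any node.
\end{lemma}

\begin{proof}
At most $kh$ are urgent. Any other busy item has positive weight, and its interval contains both a covered and an uncovered position. So it contains one of the at most $2k$ endpoints of components. A position $p$ belongs to at most $h$ cells. Among the blocks of one size, the intervals $[a,a')$ are disjoint. If $a<a'$ and $p\in[a-1,a']$, then $[a,a')$ contains $p-1$, $p$ or $p+1$. So $p$ accounts for at most $3h$ blocks. The total is at most $kh+2k\cdot4h$.
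\end{proof}

\begin{lemma}\label{lem:code}
Given node $t$ of the segment as a node of the graph, its annotation can be recovered in polynomial time from $O(kh)$ bits.
\end{lemma}

\begin{proof}
A node of the graph, a factor of a list and a number in $[0,T]$ each take $O(h)$ bits. A subtree of a binary tree that contains the root takes two bits per vertex. The description has five parts.

\emph{Numbers and leaders.} We write $F_t$ and $G_t$. For each of the at most $k$ leaders, we write its value and the factor of the current list formed by the lifetimes with this position.

\emph{Slots.} For each of the at most $3k$ live phases, we write its reference node, its frame as a factor of the list of that node, and the number of settled frame lifetimes. We also write the factor of the current list that belongs to the phase.

Suppose an alive clock of the phase has the same name as a settled frame lifetime. Then it is that lifetime. This follows from Lemma~\ref{lem:phases}(1) if the reference node is at most $t$, and otherwise from the fact that all settled frame lifetimes are alive. So the decoder recognizes the settled frame lifetimes that are alive, and computes all slots from $\succeq$.

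\emph{Leaves.} Call a leaf \emph{used} if it contains the slot of an alive lifetime. A block properly containing a used leaf is not calm, and its extent contains a covered position by Lemma~\ref{lem:slots}. It is therefore busy. By Lemma~\ref{lem:busy}, the used leaves and their ancestors form a forest with $O(kh)$ vertices. We write this forest.

\emph{Rounded positions.} Let a used leaf have extent $[a,a']$. Then $a$ is covered or is the start of a live phase. This is clear if $a=a'$, or if $a<a'$ and the leaf is calm. Otherwise the leaf is a single slot, and Lemma~\ref{lem:slots} applies.

Consider the cell that defines $\langle a\rangle_t$. Its proper ancestors are not calm, so they are busy if $a$ is covered. The starts of live phases contribute at most $3kh$ further ancestors. Hence these cells and their ancestors form a tree with $O(kh)$ vertices, and we write it. The map from used leaves onto these cells is monotone, so one bit per used leaf specifies it. The decoder now knows $\alpha_t$.

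\emph{Promises.} A leaf that makes a promise is used, and we mark it with one bit. This determines $B$. By \eqref{eq:theta}, two more bits determine $\theta$ once $\gamma$ is known. It remains to write the exponents $\gamma_1,\dots,\gamma_q$, in the order of the leaves. Here $q=O(kh)$ and $0\le\gamma_i\le h$. We write $\gamma_1$ and the successive differences in unary, with signs. This takes $O(kh)$ bits provided the total decrease of the sequence is $O(kh)$.

Let $y_1<\dots<y_q$ be the chosen records, and put $\rho_i=\rem_t(y_i)$. Consider $i$ and $\gamma$ with $\gamma_{i+1}+2\le\gamma\le\gamma_i$. Then $\rho_{i+1}<2^\gamma\le\rho_i/2$. Since $y_{i+1}$ is a record,
\[ y_{i+1}-y_i>\rho_i-\rho_{i+1}>2^\gamma. \]
So the cell of size $2^\gamma$ that contains $y_{i+1}$ contains none of $y_1,\dots,y_i$. It is busy, because $0<\tol_t(y_{i+1})=\rho_{i+1}<2^\gamma$. Different pairs $(i,\gamma)$ give different cells. The total decrease is therefore at most $9kh+q$.
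\end{proof}

Proposition~\ref{prop:short} follows from Lemmas~\ref{lem:valid} and~\ref{lem:code}. The decoder does not check that a string comes from an instance. It need not, since Proposition~\ref{prop:sound} applies to every certificate.

\section{The approximation schemes}\label{sec:algo}

\subsection{Finding a light segment}

\begin{proposition}\label{prop:search}
Let $m\ge1$ and $0<\eps\le1$, and let $E_0,\dots,E_m$ be sets of edges. Call $e_0\cdots e_m$ \emph{admissible} if it is a segment with $e_t\in E_t$ for all $t$. In time $(sm/\eps)^{O(1/\eps)}$ one can find an admissible segment $\sigma$, if there is one, such that $W(\sigma)\le(1+\eps)S'$ whenever $S'$ is the span of an instance of an admissible segment.
\end{proposition}

\begin{proof}
Put $k=\lceil300/\eps\rceil$. For each power of two $S$ between $1/2$ and $2m\bar M$, put $\delta=S/(km)$ and build a layered graph. For $t<m$, a vertex of layer $t$ is an edge of $E_t$ together with an annotation of its target that is decoded from $O(kh)$ bits and satisfies (C3). A vertex of layer $m$ is an edge of $E_m$ together with numbers $F_m,G_m\le km$. Arcs join consecutive edges for which (C1), (C2) and (C4) hold. This graph has size $(sm/\eps)^{O(1/\eps)}$.

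Find a path through all the layers that minimizes $F_m+20G_m$, if there is one, and keep its segment as a candidate. Add an arbitrary admissible segment to the candidates. Output the candidate with the least $W$.

Consider an instance of span $S'$. If $S'>m\bar M$, every segment meets the bound. Otherwise take the least $S\ge S'$ among the values tried. By Propositions~\ref{prop:sound} and~\ref{prop:short},
\[ W(\sigma)\le S'+\delta(140m+2m)\le S'+\eps S/2. \]
If $S'\ge1/2$, then $S\le2S'$ and we are done. If $S'<1/2$, the integer $W(\sigma)$ is less than $1$, so it is $0$.
\end{proof}

\subsection{The optimal time}

\begin{lemma}\label{lem:simple}
Deleting a cycle from an initial segment does not increase $W$.
\end{lemma}

\begin{proof}
Let nodes $t<t'$ coincide, and delete $e_{t+1}\cdots e_{t'}$. Keep the original indices. A chain of the shorter segment has at most one link $(i,j,x)$ with $i\le t$ and $j>t'$, and all its other links are links of the original segment. The clock $x$ is active at node $t'$. If the cycle does not reset $x$, then $(i,j,x)$ is also a link of the original segment. Otherwise let $e_b$ be the last reset of $x$ in the cycle. Then $(b,j,x)$ is a link, and it is no lighter since $\hi_b(x)=0$.
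\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for the optimal time]
We may assume that $q$ is not the initial state. For each $1\le m<N$, apply Proposition~\ref{prop:search} to the initial segments $e_0\cdots e_m$ that end in state $q$. Output the least weight found, or $\infty$ if there is no such segment. For an initial segment, the span of an instance is $\tau_m$. The result follows from Lemmas~\ref{lem:chain} and~\ref{lem:simple}.
\end{proof}

These two lemmas also show that deciding $\opt(\A,q)\le c$ is in NP when the graph is given. With Theorem~\ref{thm:hard}, this problem is NP-complete for $\Ex_M$ and $\Ex_M^+$.

\subsection{The pace}

We first pass from finite segments to infinite runs.

\begin{lemma}\label{lem:infinite}
Let $e_0e_1\cdots$ be an infinite path that starts with the entry edge, and let $W_j=W(e_0\cdots e_j)$. The infimum of the paces of its instances is $\liminf_jW_j/j$.
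\end{lemma}

\begin{proof}
Every instance has $\tau_j\ge W_j$. For the converse, let $\tau$ be the pointwise infimum of all relaxed solutions for the infinite path. It is itself a relaxed solution. We claim that $\tau_j\le W_j+\bar M$ for all $j$.

Suppose that $c=\tau_j-W_j-\bar M>0$. By Lemma~\ref{lem:chain}, $e_0\cdots e_j$ has a relaxed solution $\xi$ with $\xi_j=W_j$. Put $\tau'_i=\max(\xi_i,\tau_i-c)$ for $i\le j$, and $\tau'_i=\tau_i-c$ for $i\ge j$. The two formulas agree at $j$, and $\tau'_0=0$. Constraints with both indices on the same side of $j$ hold. Consider a constraint between $b<j$ and $i>j$. Either $\tau'_i-\tau'_b=\tau_i-\tau_b$, or $\tau'_b=\xi_b$ and then $\bar M\le\tau'_i-\tau'_b\le\tau_i-\tau_b$. It holds in both cases. So $\tau'$ is a relaxed solution with $\tau'_j<\tau_j$, a contradiction.

The path has an instance $\tau^0$ whose delays are at most $\bar M+1$, since longer delays can be shortened to this value. For $0<\eta<1$, the dates $(1-\eta)\tau+\eta\tau^0$ form an instance of pace at most $\liminf_jW_j/j+\eta(\bar M+1)$.
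\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for the pace]
If the graph has no cycle, output $\infty$. Next, test whether there is a cycle on which some clock $x$ is always active and never reset. On such a cycle no clock is both reset and lifted, since enough iterations would otherwise make $x$ inactive. By Proposition~\ref{prop:zero} we can output $0$. From now on, every lifetime in every segment is alive at no more than $N$ nodes.

Put $\ell=\lceil2N/\eps\rceil$, and consider segments of $\ell$ ordinary edges. Let $\tp(\sigma)$ be the largest value of $\lo$ on the first $N$ edges of $\sigma$, or $0$ if there is none. Define the \emph{cost} of $\sigma$ as $W(\sigma)+\tp(\sigma)$.

For each pair of nodes $u,v$ and each of the polynomially many possible values $c$ of $\tp$, apply Proposition~\ref{prop:search} to the segments from $u$ to $v$ with $\tp\le c$. Keep the cheapest segment found, and call it $\sigma_{uv}$. For every segment $\sigma$ from $u$ to $v$ with an instance of span $S'$,
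\begin{equation}\label{eq:cost}
\operatorname{cost}(\sigma_{uv})\le(1+\eps)S'+\tp(\sigma).
\end{equation}
The segments $\sigma_{uv}$ are the arcs of a weighted graph on $N$ vertices. Compute its minimum cycle mean $\mu$ in polynomial time~\cite{Karp}, and output $\mu/\ell$.

\emph{The output is at least the pace.} Consider a path that reaches an optimal cycle and repeats it forever. A link $(i,j,x)$ has $j-i\le N$. So a link that starts before one of the segments $\sigma_{uv}$ and ends in it does so on its first $N$ edges, and weighs at most $\tp(\sigma_{uv})$. A chain has at most one such link for each segment. Its links inside the segment weigh at most $W(\sigma_{uv})$ together. Hence $W_j\le\mu j/\ell+O(1)$, and Lemma~\ref{lem:infinite} gives $\pace(\A)\le\mu/\ell$.

\emph{The output is not much larger.} Take any infinite run, and put $\tau_i=0$ for $i<0$. Fix $J\ge\ell$. For $1\le i\le J-\ell+1$, consider the segment formed by edges $i,\dots,i+\ell-1$ of its path. By the bound on lifetimes, its span in this run is at most $\tau_{i+\ell-1}-\tau_{i-N}$, and its value of $\tp$ is at most $\tau_{i+N-1}-\tau_{i-N}$. By \eqref{eq:cost}, the corresponding arcs have total cost at most
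\[ \bigl((1+\eps)(\ell+N)+2N\bigr)\tau_J\le(1+3\eps)\,\ell\,\tau_J. \]
Grouped by $i$ modulo $\ell$, these arcs form $\ell$ walks. A walk with $r$ arcs decomposes into cycles and fewer than $N$ other arcs, so it costs at least $(r-N)\mu$. Therefore
\[ (J-\ell+1-N\ell)\,\mu\le(1+3\eps)\,\ell\,\tau_J. \]
Dividing by $J\ell$ and letting $J$ grow gives $\mu/\ell\le(1+3\eps)\pace(\A)$. It remains to replace $\eps$ by $\eps/3$.
\end{proof}

\section{Conclusion}

For diagonal-free timed automata, a maximum-bound zone graph is enough to approximate the pace and the optimal time to any fixed relative precision in polynomial time. Under ETH, the degree of the polynomial cannot be $o(1/\eps)$. For the LU-extrapolations, no constant factor is achievable unless P${}={}$NP. The gap between the two kinds of abstraction found in~\cite{HS} thus extends from detecting Zeno runs to measuring how close an automaton comes to having one.

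The algorithm needs the full abstract zone graph, without pruning by zone inclusion, and the constant in its exponent is far too large for practice. It would be useful to know whether annotations can be generated on demand during the exploration.

The dual quantity is the supremum of the paces of the infinite runs, which measures how fast time can diverge. We have not obtained a scheme for it. The counterpart of Lemma~\ref{lem:older} would need a younger clock in place of an older one, and such a clock may not yet have been reset at the moment when it is needed.

\end{document}
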